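# Finding the Optimal Sample Fraction by Subsampling: General Estimators of the Extreme-value Index and Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Draisma, de Haan, Peng and Pereira showed that a double bootstrap finds the optimal number $k_0(n)$ of order statistics for the moment and Pickands estimators, if the data are independent and the bias is a pure power. We give a single subsampling rule for every estimator that is asymptotically normal with variance $\sigma^2/k$ and with a bias that is regularly varying in $n/k$ with negative index. The data may be stationary with strong mixing coefficients $\alpha(i)=o(1/\log i)$. Under a mild condition on the slowly varying factor of the bias, the selected number is asymptotic to $k_0(n)$ in probability. Without that condition the same holds outside a set of sample sizes whose harmonic sum can be made to grow as slowly as desired. No rule can always keep this sum bounded. For truncated moment and Pickands estimators, with independent data, a negative second order parameter and non-cancelling bias, we also prove optimality of the actual mean squared error along the same sample sizes, relative to all non-random $k$ between $\log n$ and $n/\log n$.

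*Key words & phrases:* Optimal sample fraction, subsampling, strong mixing, regular variation, moment estimator, Pickands estimator.

## 1 Introduction

Let $X_1,\dots,X_n$ have a common distribution function $F$ in the max-domain of attraction with index $\gamma\in\mathbb R$, and let $X_{n,1}\le\dots\le X_{n,n}$ be the order statistics. Standard estimators of $\gamma$ are the moment estimator of Dekkers, Einmahl and de Haan (1989),

$$M^{(1)}+1-\frac12\Big(1-\frac{(M^{(1)})^2}{M^{(2)}}\Big)^{-1},\qquad M^{(r)}:=\frac1k\sum_{i=0}^{k-1}\Big(\log\frac{X_{n,n-i}}{X_{n,n-k}}\Big)^r,\tag{1.1}$$

and, for $0<\theta<1$, the generalized Pickands estimator

$$\frac1{\log(1/\theta)}\log\frac{X_{n,n-[k\theta^2]}-X_{n,n-[k\theta]}}{X_{n,n-[k\theta]}-X_{n,n-k}}.\tag{1.2}$$

Such estimators typically have asymptotic variance $\sigma^2/k$ and asymptotic bias $B(n/k)$, with $|B|$ regularly varying of index $\rho<0$. The best $k$, denoted by $k_0(n)$, depends on the unknown $\sigma$ and $B$ (Dekkers and de Haan (1993)).

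Draisma et al. (1999, Corollary 3.3 and Theorem 4.5) constructed statistics $\hat k_0(n)$ with $\hat k_0(n)/k_0(n)\to1$ in probability for (1.1) and (1.2). They built on Hall (1990) and on the work of Danielsson et al. (2001) for Hill's estimator. Their results require independent data, $B(t)\sim ct^\rho$, and explicit bias and variance formulas for the estimator and for an auxiliary statistic. For (1.1) they exclude the case where $\gamma$ equals the second order parameter. Optimality refers to the second moment of the limit law.

For Hill's estimator and independent data there are also the sequential method of Drees and Kaufmann (1998), whose efficiency result extends beyond pure powers, and the bootstrap of Gomes and Oliveira (2001). Schneider et al. (2021) and Belzile and Davison (2026) survey later proposals. Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer et al. (2025) prove non-asymptotic bounds for independent data and $\gamma>0$. They assume less about the bias than we do, but their bounds exceed the optimal error by an unbounded factor.

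We prove four things, for which we know of no earlier source.

1. A normal limit theorem for the estimator suffices for finding $k_0(n)$. No formulas are needed, and the data may be strongly mixing at a logarithmic rate. This holds for a wide class of slowly varying factors in $B$ (Theorem 3.1).
2. For an arbitrary slowly varying factor the same rule succeeds outside a very thin set of sample sizes (Theorem 3.2).
3. This thinness is best possible in terms of harmonic sums (Theorem 4.3).
4. For truncated versions of (1.1) and (1.2), with independent or suitable finitely dependent data and non-cancelling bias, the actual mean squared error is asymptotically minimal along the same sample sizes (Theorem 4.2).

All results are asymptotic, for a fixed law of the data, and all require $\rho<0$. The constants in the rule are chosen to keep the proofs short, and we make no claim about small samples.

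Several ingredients are borrowed. The extrapolation from two subsample sizes and the form of the estimator of $\rho$ come from Danielsson et al. (2001) and Draisma et al. (1999). Comparing an estimator with itself at another level goes back at least to Draisma et al. (1999, Section 4) and Gomes and Oliveira (2001). Block subsampling follows Politis and Romano (1994), and Hall, Horowitz and Jing (1995) used it for tuning. Bertail et al. (1999) and Bickel and Sakov (2008) compare several subsample sizes. We add a sign statistic that tracks the optimum from one block length to the next, and a choice of subsample sizes based on testing the extrapolation at smaller sizes.

Section 2 describes the rule. Section 3 states the general results and Section 4 those for (1.1) and (1.2). Section 5 contains the proofs. An appendix examines the conditions on the bias.

## 2 Outline

Write the estimator as $\hat\gamma_n(k)=T_{n,k}(X_1,\dots,X_n)$, $1\le k<n$. Apply it with the same $k$ to two separated blocks of lengths $m$ and $2m$. The two estimates have the same asymptotic variance but different biases, so the sign of their difference measures the ratio of bias to standard deviation. This locates the optimal $k$ for blocks of length $m$. We then extrapolate in $m$.

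Fix a non-decreasing sequence $2\le l(n)\to\infty$, for instance $l(n)=2\exp\sqrt{\log n}$. Fix integers $u_4<u_5<\cdots$ with $u_j\ge2^j$, for instance $u_j=2^j$. For $n\ge2^{u_4}$ define $u$, $j=j(n)$ and $v_0$ by

$$u:=[\log_2n],\qquad u_j\le u<u_{j+1},\qquad v_0:=[u_j/2].$$

Let $\Phi$ be the standard normal distribution function, and put

$$\Psi:=2\Phi-1,\qquad c(\rho):=\Big(\frac{(1-2^\rho)^2}{-4\rho}\Big)^{1/(1-2\rho)},$$

$$\Delta_hf(v):=f(v)-2f(v-h)+f(v-2h).$$

**Step 1.** For $m=2^v$ and $k=2^w$ with $w<v\le u-3$, let $S(v,w)$ be the average over $i=0,\dots,n-4m$ of

$$\operatorname{sgn}\{T_{m,k}(X_{i+1},\dots,X_{i+m})-T_{2m,k}(X_{i+2m+1},\dots,X_{i+4m})\}.$$

**Step 2.** Let $w_{v_0}$ be the smallest integer $w<v_0$ with $2^w\ge l(2^{v_0+1})$ and $|S(v_0,w)|\ge\Psi(1)$. Take $w_{v_0}=v_0-1$ if there is none. Put

$$\hat\nu:=w_{v_0}/v_0,\qquad\hat\rho:=-\hat\nu/(2-2\hat\nu).$$

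**Step 3.** For $v=v_0+1,\dots,u-3$ put $w_v:=w_{v-1}$ if $|S(v,w_{v-1})|\ge\Psi(1)$, and $w_v:=w_{v-1}+1$ otherwise. For $v_0\le v\le u-3$ put

$$\hat\lambda(v):=w_v-\Pi\big(2(1-\hat\nu)\log_2\Psi^{-1}(|S(v,w_v)|)\big),\qquad\hat\kappa(2^v):=2^{\hat\lambda(v)},$$

where $\Pi$ projects $[-\infty,\infty]$ onto $[-2,2]$.

**Step 4.** Call $h\in\{3,\dots,j\}$ *accepted* if

$$|\Delta_h\hat\lambda(v)|\le1/h\qquad\text{for all }v_0+2h\le v\le u-h.$$

Let $\hat h$ be the largest accepted value, or $3$ if there is none. Put $n_1:=2^{u-\hat h}$ and $n_2:=2^{u-2\hat h}$.

**Step 5.** Let $\hat k_0(n)$ be the integer in $[1,n-1]$ nearest to

$$c(\hat\rho)\Big(\frac n{2^u}\Big)^{\hat\nu}\,\frac{\hat\kappa(n_1)^2}{\hat\kappa(n_2)}.\tag{2.1}$$

## 3 Main results for a general estimator

Let $(X_i)$ be strictly stationary. Let $\alpha(i)$ be the supremum of $|P(C_1\cap C_2)-P(C_1)P(C_2)|$ over $r\ge1$, $C_1\in\sigma(X_s:s\le r)$ and $C_2\in\sigma(X_s:s\ge r+i)$. We assume

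$$\alpha(i)\log i\to0.\tag{3.1}$$

Given $\sigma>0$ and a function $B$, eventually of one sign, with $|B|\in RV_\rho$ and $\rho<0$, let $k_0=k_0(n)$ be positive integers with

$$k_0/n\to0,\qquad k_0B^2(n/k_0)\to\sigma^2/(-2\rho).\tag{3.2}$$

By Lemma 5.1, $k_0$ is the asymptotic minimizer of $\sigma^2/k+B^2(n/k)$ among sequences $k=o(n)$. It is regularly varying with index

$$\nu:=-2\rho/(1-2\rho)\in(0,1).$$

Our only assumption on the measurable maps $T_{n,k}$ is the following.

**Condition N.** For some $\gamma\in\mathbb R$ and some $\sigma$ and $B$ as above, $l(n)=o(k_0(n))$ and

$$\sqrt k\,\{\hat\gamma_n(k)-\gamma-B(n/k)\}\xrightarrow{d}N(0,\sigma^2)\tag{3.3}$$

for every non-random integer sequence with $l(n)\le k=O(k_0(n))$.

The requirement $l(n)=o(k_0(n))$ is automatic for the $l$ suggested in Section 2. The condition involves no moments and no joint behaviour in $k$. For independent data, limit theorems of the form (3.3) for the usual estimators are collected in de Haan and Ferreira (2006, Chapter 3).

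**Theorem 3.1.** *Assume (3.1) and Condition N. Suppose that, as $t\to\infty$,*

$$\frac{B(t)B(tx^2)}{B(tx)^2}\to1\qquad\text{uniformly for }1\le x\le\log t.\tag{3.4}$$

*Then $\hat k_0(n)/k_0(n)\to1$ in probability.*

Relation (3.4) holds if $t^{-\rho}B(t)$ is asymptotic to a non-zero multiple of $(\log t)^\beta$, of $\exp(\pm(\log t)^\beta)$ with $\beta<1$, or of $2+\sin\log\log t$; see the appendix. The next theorem dispenses with it.

**Theorem 3.2.** *Assume (3.1) and Condition N. There is a non-random set $\mathcal E\subset\mathbb N$, depending on the estimator and the law of the data, such that*

$$\sum_{n\in\mathcal E,\ n\le N}\frac1n\le j(N)^3\qquad(N\ge2^{u_4})\tag{3.5}$$

*and $\hat k_0(n)/k_0(n)\to1$ in probability as $n\to\infty$, $n\notin\mathcal E$.*

**Remark 3.1.** For $u_j=2^j$ the bound is $(\log_2\log_2N)^3$, whereas the sum over all $n\le N$ is about $\log N$. Given any non-decreasing $g\to\infty$, choose $u_j$ with $g(2^{u_j})\ge j^3$. The bound is then at most $g(N)$, simultaneously for all estimators and laws covered by the theorem.

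From now on $\mathcal E$ denotes the empty set if (3.4) holds, and otherwise the set constructed in the proof of Theorem 3.2.

**Theorem 3.3.** *Assume Condition N, and let $\alpha(i)$ decrease faster than every power of $i$. Then for every real $p$,*

$$\mathrm E\{(\hat k_0(n)/k_0(n))^p\}\to1\qquad(n\to\infty,\ n\notin\mathcal E).$$

## 4 Main results for the moment and Pickands estimators

Whenever (1.1) or (1.2) is undefined, or exceeds the sample size in absolute value, we replace it by $0$. Let $U$ be the generalized inverse of $1/(1-F)$, and put

$$D_c(x):=\frac{x^c-1}c,\qquad D_0:=\log,\qquad H_{c,\rho}:=\frac{D_{c+\rho}-D_c}\rho.$$

Let $a>0$ satisfy $(U(tx)-U(t))/a(t)\to D_\gamma(x)$. Write $\gamma_+=\gamma\vee0$ and $\gamma_-=\gamma\wedge0$. Below, $A$ is eventually of one sign and $|A|\in RV_{\rho_0}$ with $\rho_0<0$.

**Setting M (moment estimator).** Let $U(\infty)>0$ and $q:=a/U$, so that $q(t)\to\gamma_+$. Assume

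$$\frac{\{\log U(tx)-\log U(t)\}/q(t)-D_{\gamma_-}(x)}{A(t)}\to H_{\gamma_-,\rho_0}(x),\qquad x>0.\tag{4.1}$$

Put

$$B(t):=\frac{q(t)-\gamma_+}{1-\gamma_-}+\Big\{\frac{\gamma_+}{1-\rho_0}+\frac{(1-\gamma_-)(1-2\gamma_-)}{(1-\gamma_--\rho_0)(1-2\gamma_--\rho_0)}\Big\}A(t),\tag{4.2}$$

and assume that the two terms do not cancel:

$$|q(t)-\gamma_+|+|A(t)|=O(|B(t)|).\tag{4.3}$$

The appendix shows that $B$ is then eventually of one sign and that $|B|$ is regularly varying with negative index. It also shows that (4.3) is automatic unless $\gamma=\rho_0$ or $\gamma=-\rho_0/(1-\rho_0)$. In the second case the bias constant of Draisma et al. vanishes, and their formula for $k_0$ does not apply either. The first case, which they left open, is allowed here whenever (4.3) holds.

**Setting P (Pickands estimator).** Assume

$$\frac{\{U(tx)-U(t)\}/a(t)-D_\gamma(x)}{A(t)}\to H_{\gamma,\rho_0}(x),\qquad x>0,\tag{4.4}$$

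and put

$$B(t):=\frac{D_{\rho_0}(1/\theta)\,D_{\gamma+\rho_0}(1/\theta)}{D_0(1/\theta)\,D_\gamma(1/\theta)}\,A(t).\tag{4.5}$$

The coefficient is positive. No differentiability of $F$ is required.

In both settings let $X_i=U(1/\xi_i)$, where $(\xi_i)$ is stationary with uniform marginals on $(0,1)$. For $K=K(n)$ put

$$N_n(x):=\frac1K\#\{i\le n:\xi_i\le Kx/n\},\qquad e_n(x):=\sqrt K(N_n(x)-x).$$

**Condition D (along $K$).** The process $e_n$ converges weakly in $D[0,3]$ to a centred Gaussian process $e$ with continuous paths, and $\mathrm E\,e_n(x)^2\le Cx$ for $0<x\le3$ and large $n$.

Drees (2000) and Rootzén (2009) study such convergence for mixing sequences. A simple sufficient condition (Lemma 5.5) is that, for some $d\ge0$, the sequence $(\xi_i)$ is $d$-dependent and

$$\lim_{p\downarrow0}p^{-1}P(\xi_1\le px,\ \xi_{1+i}\le py)\ \text{ exists for }1\le i\le d\text{ and }x,y>0.\tag{4.6}$$

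Independent data correspond to $d=0$.

**Theorem 4.1.** *Assume Setting M or P, and (3.1). Suppose $l(n)=o(k_0(n))$, and let Condition D hold, with one limit law, along every integer sequence $l(n)\le K=O(k_0(n))$. (The order of $k_0$ depends only on $B$.) Then (3.3) holds for some $\sigma\ge0$. If $\sigma>0$, then as $n\to\infty$, $n\notin\mathcal E$,*

$$\frac{\hat k_0}{k_0}\xrightarrow{p}1,\qquad\sqrt{k_0}\,\{\hat\gamma_n(\hat k_0)-\hat\gamma_n(k_0)\}\xrightarrow{p}0.$$

**Remark 4.1.** For independent data, $\sigma^2$ is the usual positive asymptotic variance. If moreover $B(t)\sim ct^\rho$, then $\mathcal E$ is empty, and we obtain for our rule the conclusions of Corollary 3.3 and Theorem 4.5 of Draisma et al. (1999).

Dependence does move the optimum. For moving maxima of $d+1$ consecutive i.i.d. continuous variables, $e$ is $\sqrt{d+1}$ times a Brownian motion. Thus $k_0$ is $(d+1)^{1/(1-2\rho)}$ times its value for independent data with the same $F$.

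**Theorem 4.2.** *Assume Setting M or P. Let $(\xi_i)$ be independent, or $d$-dependent with (4.6) and $\sigma>0$. Let $l(n)=o(k_0(n))$. Then*

$$\frac{\mathrm E\{(\hat\gamma_n(\hat k_0(n))-\gamma)^2\}}{\min_{\log n\le k\le n/\log n}\mathrm E\{(\hat\gamma_n(k)-\gamma)^2\}}\to1\qquad(n\to\infty,\ n\notin\mathcal E).$$

Finally, the function $g$ in Remark 3.1 cannot be taken bounded.

**Theorem 4.3.** *Consider the moment estimator and independent data. For every sequence of statistics $\tilde k_n$ there is an $F$ in Setting M, with $\gamma=1$ and $\rho_0=-1$, that has the following property. If $\tilde k_n/k_0(n)\to1$ in probability outside a set $\mathcal E'\subset\mathbb N$, then $\sum_{n\in\mathcal E'}1/n=\infty$.*

## 5 Proofs

Constants $C$ may change from line to line. We use the uniform convergence theorem, Potter's bounds and asymptotic inversion for regularly varying functions (Bingham et al. (1987), Section 1.5). Put

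$$\lambda(v):=\log_2\frac{k_0(2^v)}{c(\rho)},\qquad G(y):=\Psi\big(2^{(1/2-\rho)y}\big),\qquad\bar\alpha_n:=\frac1n\sum_{i=1}^n\alpha(i).$$

Splitting the last sum at $\sqrt n$ shows that (3.1) implies $u\bar\alpha_n\to0$. Five lemmas precede the proofs of the theorems.

**Lemma 5.1.** *(i) A sequence satisfying (3.2) exists, is unique up to asymptotic equivalence, and is regularly varying with index $\nu$. In particular $\lambda(v)-\lambda(v-1)\to\nu$ and $\lambda(v)/v\to\nu$.*

*(ii) If $k/n\to0$ and $k/k_0\to x\in[0,\infty]$, then $k_0B^2(n/k)\to\sigma^2x^{-2\rho}/(-2\rho)$. Hence the limit of $k_0\{\sigma^2/k+B^2(n/k)\}$ is at least $\sigma^2/\nu$, with equality exactly when $x=1$.*

*(iii) Under (3.4), $\max_{1\le h\le\log_2u}|\Delta_h\lambda(u)|\to0$ as $u\to\infty$.*

*Proof.* The function $R(t):=t/B^2(t)$ is in $RV_{1-2\rho}$, and (3.2) says $R(n/k_0)\sim-2\rho n/\sigma^2$. Inversion gives (i). Part (ii) follows from regular variation of $B^2$ and minimization of $1/x+x^{-2\rho}/(-2\rho)$.

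For (iii) put $t_v:=2^v/k_0(2^v)$. Then $R(t_v)\sim C2^v$ and $t_v/t_{v-1}\to2^{1-\nu}$. Let $t=t_{u-2h}$ and $x=t_{u-h}/t$. For large $u$ we have $1\le x\le u^{1-\nu/2}\le\log t$. So (3.4) gives, uniformly in $h$,

$$R(tx^2)\sim R(t_{u-h})^2/R(t_{u-2h})\sim R(t_u).$$

Since $R$ has positive index, $tx^2\sim t_u$. Finally, $\log_2(tx^2/t_u)=\Delta_h\lambda(u)$. $\square$

**Lemma 5.2.** *Assume (3.1) and Condition N. The mean $s(v,w):=\mathrm E\,S(v,w)$ does not depend on $n$, and the following hold.*

*(i) As $v\to\infty$, $|s(v,w)|-G(w-\lambda(v))\to0$ uniformly over integers $w$ with $\log_2l(2^{v+1})\le w\le\lambda(v)+2$.*

*(ii) $\operatorname{Var}S(v,w)\le16(2^{v-u}+\bar\alpha_n)$.*

*(iii) If $\alpha$ decreases faster than every power, then $\mathrm E|S(v,w)-s(v,w)|^{2p}\le C_p2^{p(v-u)}$ for every $p\in\mathbb N$.*

*Proof.* (i) It suffices to consider subsequences of $v$, with values $w=w(v)$ in the stated range, along which $w-\lambda(v)\to y\in[-\infty,2]$. Put $m=2^v$ and $k=2^w$, and let $T,T'$ be the two estimates in Step 1. Condition N applies along subsequences, since the missing terms can be filled in with $k_0(n)$. It therefore applies at both sizes $m$ and $2m$. With Lemma 5.1(ii) it gives

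$$\sqrt k(T-\gamma)\xrightarrow{d}N(\mu,\sigma^2),\qquad\sqrt k(T'-\gamma)\xrightarrow{d}N(2^\rho\mu,\sigma^2),$$

where

$$|\mu|=\frac\sigma{\sqrt{-2\rho}}\Big(\frac{2^y}{c(\rho)}\Big)^{1/2-\rho}=\frac{\sqrt2\,\sigma}{1-2^\rho}\,2^{(1/2-\rho)y}.$$

The joint distribution function of $T,T'$ differs from the product of its marginals by at most $\alpha(m)$. Hence $\sqrt k(T-T')$ tends in law to $N((1-2^\rho)\mu,2\sigma^2)$, and $|\mathrm E\operatorname{sgn}(T-T')|\to G(y)$.

(ii) There are $n'\ge n/2$ signs. The covariance at lag $i$ is at most $1$ in absolute value. For $i\ge4m$ it is at most $4\alpha(i-4m+1)$, by the covariance inequality for bounded mixing variables. So the variance is at most $(2/n')(4m+4n\bar\alpha_n)$.

(iii) Split the centred signs into $M=\lceil n'/(4m)\rceil\le n/(2m)$ consecutive groups of size $4m$, the last possibly shorter. Let $Y_r$ be the sum of group $r$ divided by $4m$. Then $|Y_r|\le2$, and $(Y_r)$ has mixing coefficient at most $\alpha(i)$ at each lag $i\ge2$.

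For centred variables with these properties, Rosenthal's inequality for mixing sequences (Rio (2017), Theorem 2.2) gives $\mathrm E(\sum_{r\le M}Y_r)^{2p}\le CM^p$. Here $C$ depends only on $p$ and $\sum_ii^{2p-2}\alpha(i)$. Multiply by $(4m/n')^{2p}$. $\square$

For $0<\epsilon\le1$ and $3\le h\le u-v_0$, let $\Omega_n(h,\epsilon)$ be the event that $|\hat\nu-\nu|\le\epsilon$ and

$$|w_v-\lambda(v)|<2,\qquad|\hat\lambda(v)-\lambda(v)|\le\epsilon\qquad(v_0\le v\le u-h).$$

**Lemma 5.3.** *Assume (3.1) and Condition N. For $n\ge n_0(\epsilon)$ and $3\le h\le u-v_0$,*

$$P(\Omega_n(h,\epsilon)^c)\le C\epsilon^{-2}(2^{-h}+u2^{-u/2}+u\bar\alpha_n),\tag{5.1}$$

*where $C$ does not depend on $n,h,\epsilon$. If $\alpha$ decreases faster than every power, the probability is also at most $C_{p,\epsilon}2^{-ph}$ for every $p\in\mathbb N$.*

*Proof.* Let $g_0:=\min_{[-3,3]}G'>0$. Consider the integer pairs $(v,w)$ for which either

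- $v=v_0$ and $\log_2l(2^{v_0+1})\le w\le\lambda(v_0)+2$, or
- $v_0<v\le u-h$ and $|w-\lambda(v)|<2$.

For large $n$ there are at most $v_0$ pairs of the first kind. There are at most four of the second kind for each $v$. Let $\Omega'$ be the event that $|S-s|\le g_0\epsilon/4$ at all these pairs.

Chebyshev's inequality and Lemma 5.2(ii) bound $P(\Omega'^c)$ by the right side of (5.1). Under the stronger mixing assumption, Lemma 5.2(iii) with $p+1$ in place of $p$ gives the bound

$$C_{p,\epsilon}\big(2^{-(p+1)h}+v_02^{-(p+1)(u-v_0)}\big)\le2C_{p,\epsilon}2^{-ph},$$

because $v_0\le u-v_0$. It remains to show $\Omega'\subset\Omega_n(h,\epsilon)$ for large $n$.

Note that $v_0\to\infty$. On $\Omega'$, Lemma 5.2(i) gives $\big||S(v,w)|-G(y)\big|\le g_0\epsilon/2$ at each listed pair, where $y=w-\lambda(v)$. Since $G(0)=\Psi(1)$, at these pairs

$$|S(v,w)|<\Psi(1)\ \text{ if }y\le-1,\qquad|S(v,w)|>\Psi(1)\ \text{ if }y\ge1.\tag{5.2}$$

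We claim that $w_v-\lambda(v)\in(-1,2)$ for $v_0\le v\le u-h$. The integer $\lceil\lambda(v_0)+1\rceil$ lies in the search range of Step 2 for large $n$, so (5.2) proves the claim for $v_0$.

Suppose the claim holds for $v-1$. The increments of $\lambda$ beyond $v_0$ lie in $(0,1)$, so $y:=w_{v-1}-\lambda(v)\in(-2,2)$ and the pair $(v,w_{v-1})$ is listed. If $y\le-1$, Step 3 adds one. If $y\ge1$, it adds nothing. If $|y|<1$, both $y$ and $y+1$ lie in $(-1,2)$. This proves the claim.

In particular $|\hat\nu-\nu|\le2/v_0+|\lambda(v_0)/v_0-\nu|$, a non-random bound that tends to zero. By the definition of $g_0$, the number $G^{-1}(|S(v,w_v)|)$ is within $\epsilon/2$ of $w_v-\lambda(v)$. Since $G^{-1}=2(1-\nu)\log_2\Psi^{-1}$, the argument of $\Pi$ in Step 3 is this number times $(1-\hat\nu)/(1-\nu)$. For large $n$ it is within $\epsilon$ of $w_v-\lambda(v)$, and projection does not increase the error. $\square$

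The next two lemmas concern Section 4. For $0<\delta<1/2$ put

$$W:=1+\sup_{[0,3]}|e_n|+\int_0^3|e_n(x)|x^{-1-\delta}dx.$$

**Lemma 5.4.** *Assume Setting M or P.*

*(i) There is a constant $C$ such that, if $K\ge C$, $n/K\ge C$ and $W\le K^{1/4}$, then*

$$\max_{K/2\le k\le2K}|\hat\gamma_n(k)-\gamma|\le C\{WK^{-1/2}+|B(n/K)|\}.$$

*(ii) Let $K\to\infty$ and $K/n\to0$, and let Condition D hold along $K$. Then, uniformly for $K/2\le k\le2K$,*

$$\hat\gamma_n(k)-\gamma=K^{-1/2}Z_n(k/K)+B(n/k)+o_p(K^{-1/2}+|B(n/K)|).$$

*Here $Z_n$ converges weakly in $D[1/2,2]$ to a centred Gaussian process $Z$ with continuous paths, whose law depends on $K$ only through that of $e$.*

*Proof.* We work on $\{W\le K^{1/4}\}$. In case (ii) we have $W=O_p(1)$, so this event has probability tending to one.

Let $\xi_{(1)}\le\xi_{(2)}\le\cdots$ be the ordered $\xi_1,\dots,\xi_n$, and put $\tau_i:=n\xi_{(i+1)}/K$ for $i\le2K$. Since $N_n(3)>2$, we have $\tau_i\le3$. From $N_n(\tau_i-)\le i/K<N_n(\tau_i)$ we obtain

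$$|\tau_i-i/K|\le WK^{-1/2}.\tag{5.3}$$

In case (ii) the same inequalities and the asymptotic equicontinuity of $e_n$ give, uniformly in $i$,

$$\sqrt K(\tau_i-i/K)=-e_n(i/K)+o_p(1).\tag{5.4}$$

Write $s=k/K$.

*Setting M.* Let $\psi\in C^1(0,1]$ satisfy $\psi(1)=0$ and $|\psi'(y)|\le Cy^{-1-\delta}$. Then

$$\begin{aligned}I(\psi):=\frac1k\sum_{i=1}^k\psi\Big(\frac{\xi_{(i)}}{\xi_{(k+1)}}\Big)&=-\frac1s\int_0^1N_n(\tau_ky)\psi'(y)\,dy\\&=\frac{\tau_k}s\int_0^1\psi-\frac1{s\sqrt K}\int_0^1e_n(\tau_ky)\psi'(y)\,dy.\end{aligned}$$

So $I(\psi)=\int_0^1\psi+O(WK^{-1/2})$ by (5.3).

In case (ii), the part $y\le\eta$ of the last integral is at most $C\int_0^{3\eta}|e_n(x)|x^{-1-\delta}dx$ in absolute value, for all $k$. This bound has mean $O(\eta^{1/2-\delta})$. The same is true with $s$ in place of $\tau_k$, and with $e$ in place of $e_n$. Use equicontinuity on $y\ge\eta$, let $\eta\downarrow0$ and apply (5.4). This gives, uniformly in $k$,

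$$\sqrt K\Big(I(\psi)-\int_0^1\psi\Big)=-\frac1s\Big\{e_n(s)\int_0^1\psi+\int_0^1e_n(sy)\psi'(y)\,dy\Big\}+o_p(1).\tag{5.5}$$

By the same truncation, the right side converges weakly as a process in $s$, jointly for finitely many $\psi$. The limit is the continuous Gaussian process obtained by substituting $e$ for $e_n$.

Put $\psi_1(y):=D_{\gamma_-}(1/y)$, $\chi(y):=H_{\gamma_-,\rho_0}(1/y)$ and $t:=1/\xi_{(k+1)}$. Both $\psi_1'$ and $\chi'$ are $O(1/y)$. So the above applies to $\psi_1$, $\psi_1^2$, $\chi$, $\psi_1\chi$ and $y^{-\delta}-1$.

Lemma 5.2 of Draisma et al. (1999) implies that, for each $\epsilon>0$ and all large $t$, the two sides of (4.1) differ by at most $4\epsilon x^\epsilon$ for all $x\ge1$. Therefore, for $r=1,2$,

$$m_r:=M^{(r)}/q(t)^r=I(\psi_1^r)+A(t)\{d_r+o(1)\},\qquad d_r:=r\int_0^1\psi_1^{r-1}\chi.$$

The $o(1)$ is uniform on our event as $K\to\infty$ and $n/K\to\infty$. Writing $g=\gamma_-$ and $\mu_r=\int_0^1\psi_1^r$, integration gives

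$$\mu_1=\frac1{1-g},\qquad\mu_2=\frac2{(1-g)(1-2g)},$$

$$d_1=\frac{\mu_1}{1-g-\rho_0},\qquad d_2=\frac{\mu_2(3-4g-2\rho_0)}{(1-g-\rho_0)(1-2g-\rho_0)}.$$

The function $\varphi(m_1,m_2):=1-\frac12(1-m_1^2/m_2)^{-1}$ is smooth near $(\mu_1,\mu_2)$. At that point it equals $g$, and its partial derivatives are

$$\varphi_1=-2(1-g)^2(1-2g),\qquad\varphi_2=\tfrac12(1-g)^2(1-2g)^2.$$

Since $\gamma_+\mu_1=\gamma_+$,

$$\hat\gamma_n(k)-\gamma=(q(t)-\gamma_+)m_1+\gamma_+(m_1-\mu_1)+\varphi(m_1,m_2)-g.$$

Expand $\varphi$ to first order. The bias terms are

$$(q(t)-\gamma_+)\mu_1+\{(\gamma_++\varphi_1)d_1+\varphi_2d_2\}A(t)=B(t),$$

and $B(t)\sim B(n/k)$ by (5.3). The stochastic terms are

$$(\gamma_++\varphi_1)\{I(\psi_1)-\mu_1\}+\varphi_2\{I(\psi_1^2)-\mu_2\}.$$

By (4.3) the remainder is $o(WK^{-1/2}+|B(n/K)|)$. This proves (i), and (5.5) gives (ii).

*Setting P.* Put $t=n/k$ and $x_r:=s/\tau_{[k\theta^r]}$ for $r=0,1,2$. Then $x_r=\theta^{-r}+O(WK^{-1/2})$. In case (ii),

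$$\sqrt K(x_r-\theta^{-r})=s^{-1}\theta^{-2r}e_n(s\theta^r)+o_p(1).$$

Since (4.4) holds locally uniformly,

$$\frac{X_{n,n-[k\theta^r]}-U(t)}{a(t)}=D_\gamma(x_r)+A(t)\{H_{\gamma,\rho_0}(\theta^{-r})+o(1)\}.$$

The estimator is a smooth function of these three quantities near $(D_\gamma(\theta^{-r}))_{r=0,1,2}$, where its value is $\gamma$. In the first order expansion, the coefficient of $A(t)$ is

$$\frac1{\log(1/\theta)}\Big\{\frac{H_{\gamma,\rho_0}(\theta^{-2})-H_{\gamma,\rho_0}(\theta^{-1})}{D_\gamma(\theta^{-2})-D_\gamma(\theta^{-1})}-\frac{H_{\gamma,\rho_0}(\theta^{-1})}{D_\gamma(\theta^{-1})}\Big\}.$$

The identity $D_c(x^2)-D_c(x)=x^cD_c(x)$ turns this into the coefficient in (4.5). Both assertions follow.

In either setting the expansions show that, for large $K$ and $n/K$, the replacement by $0$ does not occur on our event. $\square$

**Lemma 5.5.** *Let $(\xi_i)$ be $d$-dependent. If $p\ge2$ and $\delta<1/p$, then $\mathrm E\,W^p$ is bounded over $1\le K\le n/6$. If (4.6) holds, then Condition D holds with one limit law along every sequence with $K\to\infty$ and $K/n\to0$.*

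*Proof.* Splitting the indices modulo $d+1$ writes $e_n$ as a sum of $d+1$ centred processes $\tilde e$, each built from independent variables. Rosenthal's inequality gives

$$\mathrm E|\tilde e(x)|^p\le C(x^{p/2}+K^{1-p/2}x)\le Cx.$$

Minkowski's inequality now bounds the integral in $W$. Doob's inequality for the martingale $\tilde e(x)/(1-Kx/n)$ bounds the supremum. The case $p=2$ gives the variance bound in Condition D.

Each $\tilde e$ converges to a multiple of Brownian motion, so $e_n$ is asymptotically equicontinuous. By (4.6) its covariances converge to limits that do not depend on $K$. A linear combination of values of $e_n$ is a sum of $d$-dependent terms of size $O(K^{-1/2})$ whose variances have bounded sum. The central limit theorem for such arrays (Orey (1958)) gives finite-dimensional convergence. $\square$

**Proof of Theorem 3.1.** We use (3.4) only in the last step.

Fix $h\ge3$. By Lemma 5.1(i), $\sup_{v\ge v_0+2h}|\Delta_h\lambda(v)|\to0$. So for large $n$ the value $h$ is accepted on $\Omega_n(h,1/(8h))$. Lemma 5.3 gives

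$$\limsup_nP(\hat h<h)\le Ch^22^{-h}.$$

The left side is non-decreasing in $h$, so $\hat h\to\infty$ in probability.

Put $\eta_n:=\max_{v_0\le v\le u-\hat h}|\hat\lambda(v)-\lambda(v)|$. For fixed $h$ and $\epsilon$,

$$P(\eta_n\vee|\hat\nu-\nu|>\epsilon)\le P(\hat h<h)+P(\Omega_n(h,\epsilon)^c).$$

Let $n\to\infty$ and then $h\to\infty$. We obtain

$$\hat h\xrightarrow{p}\infty,\qquad\eta_n\xrightarrow{p}0,\qquad\hat\nu\xrightarrow{p}\nu,\qquad\hat\rho\xrightarrow{p}\rho.\tag{5.6}$$

Let $k^*$ be the number (2.1). Since $k_0(n)\sim(n/2^u)^\nu k_0(2^u)$,

$$\begin{aligned}\log_2\frac{k^*}{k_0(n)}={}&\log_2\frac{c(\hat\rho)}{c(\rho)}+(\hat\nu-\nu)\log_2\frac n{2^u}\\&+2(\hat\lambda-\lambda)(u-\hat h)-(\hat\lambda-\lambda)(u-2\hat h)-\Delta_{\hat h}\lambda(u)+o(1),\end{aligned}\tag{5.7}$$

with a non-random $o(1)$. By (5.6) the right side equals $-\Delta_{\hat h}\lambda(u)+o_p(1)$. As $\hat h\le j\le\log_2u$, Lemma 5.1(iii) gives $k^*/k_0\to1$ in probability. Rounding has no effect in the limit. $\square$

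**Proof of Theorem 3.2.** By (5.6) and (5.7) it suffices to show $\Delta_{\hat h}\lambda(u)\to0$ in probability outside a suitable set.

Since $1/\hat h+4\eta_n\to0$ in probability, there are non-random $b_n\downarrow0$ with $P(1/\hat h+4\eta_n>b_n)\to0$. Put $\epsilon_j:=b_{2^{u_j}}$, so that $\epsilon_{j(n)}\ge b_n$. With probability tending to one $\hat h$ is accepted, and hence

$$|\Delta_{\hat h}\lambda(v)|\le\epsilon_j\qquad(u_j\le v\le u-\hat h).\tag{5.8}$$

Here we used $u_j\ge v_0+2j$, which holds because $u_j\ge2^j\ge4j$.

For $j\ge4$, $3\le h\le j$ and $\epsilon\in\{\epsilon_j,1\}$, let $v^*(j,h,\epsilon)$ be the first integer $v\ge u_j$ with $|\Delta_h\lambda(v)|>\epsilon$, or $\infty$ if there is none. Call $u\in[u_j,u_{j+1})$ *exceptional* if

$$v^*(j,h,\epsilon)\le u<v^*(j,h,\epsilon)+h$$

for one of these pairs $(h,\epsilon)$. Let $\mathcal E$ consist of the $n$ for which $[\log_2n]$ is exceptional. The level $\epsilon=1$ is included for use in the next proof.

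The interval $[u_j,u_{j+1})$ contains at most $j(j+1)$ exceptional values. Each contributes at most $1$ to the harmonic sum. Summing over $j$ gives (3.5).

Let $n\notin\mathcal E$ and $|\Delta_h\lambda(u)|>\epsilon$. Then $v^*\le u$, and since $u$ is not exceptional, $v^*\le u-h$. Thus, for $n\notin\mathcal E$, $3\le h\le j$ and $\epsilon\in\{\epsilon_j,1\}$,

$$|\Delta_h\lambda(v)|\le\epsilon\ \text{ for all }u_j\le v\le u-h\quad\Longrightarrow\quad|\Delta_h\lambda(u)|\le\epsilon.\tag{5.9}$$

By (5.8) and (5.9), $|\Delta_{\hat h}\lambda(u)|\le\epsilon_j$ with probability tending to one along $n\notin\mathcal E$. Since $\epsilon_j\to0$, the theorem follows. $\square$

**Proof of Theorem 3.3.** Put $\epsilon:=\min(\nu,1-\nu)/8$. Let $h^*$ be the smallest $h\in[3,u-v_0]$ for which $\Omega_n(h,\epsilon)$ occurs, and let $h^*:=u-v_0+1$ if there is none. By Lemma 5.3, $P(h^*>h)\le C_p2^{-ph}$ for all $p$, all $h\ge3$ and all large $n$. We show that, for large $n\notin\mathcal E$,

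$$|\log_2(\hat k_0/k_0)|\le Ch^*.\tag{5.10}$$

If $h^*=u-v_0+1$, this follows from $h^*>u/2$ and $1\le\hat k_0,k_0<n$. Otherwise $\Omega_n(h^*,\epsilon)$ occurs, and we bound the terms of (5.7).

The first two terms are bounded, because $|\hat\nu-\nu|\le\epsilon$. The increments of $w_v$ and of $\lambda(v)$ lie in $[0,1]$, and $|\hat\lambda(v)-w_v|\le2$. Therefore $|\hat\lambda(v)-\lambda(v)|\le h^*+4$ for all $v_0\le v\le u-3$.

If $\hat h\le h^*$, then $|\Delta_{\hat h}\lambda(u)|\le\hat h\le h^*$. If $\hat h>h^*$, then $\hat h\ge4$ is accepted, so

$$|\Delta_{\hat h}\lambda(v)|\le1/4+4\epsilon<1\qquad(u_j\le v\le u-\hat h).$$

In that case $|\Delta_{\hat h}\lambda(u)|\le1$ by (5.9), or by Lemma 5.1(iii) if (3.4) holds. Passing from $k^*$ to $\hat k_0$ adds at most $1$ to the logarithmic error. This proves (5.10).

It follows that all positive and negative moments of $\hat k_0/k_0$ are bounded along $n\notin\mathcal E$. Convergence in probability therefore implies convergence of all moments. $\square$

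**Proof of Theorem 4.1.** Lemma 5.4(ii) with $K=k$ gives (3.3) with $\sigma^2=\operatorname{Var}Z(1)$. If $\sigma>0$, Condition N holds, and Theorems 3.1 and 3.2 give $\hat k_0/k_0\to1$ in probability outside $\mathcal E$. Lemma 5.4(ii) with $K=k_0$ then yields

$$\sqrt{k_0}\{\hat\gamma_n(\hat k_0)-\hat\gamma_n(k_0)\}=Z_n(\hat k_0/k_0)-Z_n(1)+\sqrt{k_0}\{B(n/\hat k_0)-B(n/k_0)\}+o_p(1).$$

The right side tends to zero in probability, by continuity of $Z$, regular variation of $|B|$ and (3.2). $\square$

**Proof of Theorem 4.2.** By Lemma 5.5, Theorems 3.3 and 4.1 apply. Hence $\sqrt{k_0}(\hat\gamma_n(\hat k_0)-\gamma)$ and $\sqrt{k_0}(\hat\gamma_n(k_0)-\gamma)$ have the same normal limit along $n\notin\mathcal E$. Its second moment is $\sigma^2+\sigma^2/(-2\rho)=\sigma^2/\nu$.

Put $\eta:=\min(\nu,1-\nu)/2$, $p:=24/\eta$ and $\delta:=1/(2p)$. For $n^\eta\le K\le n^{1-\eta}$, Lemma 5.5 gives $P(W>K^{1/4})\le Cn^{-6}$. Since $|\hat\gamma_n|\le n$, Lemma 5.4(i) implies

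$$\mathrm E\max_{K\le k\le2K}|\hat\gamma_n(k)-\gamma|^4\le C\{K^{-1/2}+|B(n/K)|\}^4.\tag{5.11}$$

For $K=2^ik_0$ in this range, Potter's bounds show that the right side is at most $Ck_0^{-2}2^{C|i|}$. By Hölder's inequality,

$$\begin{aligned}k_0^{3/2}\,\mathrm E|\hat\gamma_n(\hat k_0)-\gamma|^3\le{}&C\sum_{i\in\mathbb Z}2^{C|i|}P(2^i\le\hat k_0/k_0<2^{i+1})^{1/4}\\&+Cn^5P(\hat k_0\notin[2n^\eta,n^{1-\eta}]).\end{aligned}$$

Both terms are bounded along $n\notin\mathcal E$, by Theorem 3.3, Markov's inequality and $k_0=n^{\nu+o(1)}$. Uniform integrability gives

$$k_0\,\mathrm E(\hat\gamma_n(\hat k_0)-\gamma)^2\to\sigma^2/\nu.$$

By (5.11) the same limit holds with $k_0$ in place of $\hat k_0$.

It remains to bound the minimum from below. Let $k=k(n)$ attain it. By Lemma 5.4(ii), every subsequence of

$$\frac{\hat\gamma_n(k)-\gamma}{\{\sigma^2/k+B^2(n/k)\}^{1/2}}$$

has a further subsequence converging in law to $N(\mu,1-\mu^2)$ for some $|\mu|\le1$. Fatou's lemma and Lemma 5.1(ii) give $\liminf k_0\,\mathrm E(\hat\gamma_n(k)-\gamma)^2\ge\sigma^2/\nu$. $\square$

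**Proof of Theorem 4.3.** Let $\mathcal L$ be the set of continuous, piecewise linear functions $L:[0,\infty)\to[1,2]$ whose slope tends to zero at infinity. Under $P_L$ let $\log X\ge0$ have hazard rate $r_L(y):=1+e^{-y}L(y)$. Put $c_L:=\int_0^\infty e^{-y}L(y)\,dy$.

Then $\log U(t)=\log t-c_L+o(1)$. With $a(t)=tU'(t)$,

$$q(t)=1/r_L(\log U(t))=1-A(t)(1+o(1)),\qquad A(t):=e^{c_L}L(\log t)/t.$$

Since $\log U(tx)-\log U(t)=\int_1^xq(tz)\,dz/z$, relation (4.1) holds with $\gamma=1$ and $\rho_0=-1$. Also $B\sim-A/4$, so (4.3) holds. As $\sigma^2=2$, (3.2) gives

$$k_0(n)\sim K_L(n):=\Big(\frac{4ne^{-c_L}}{L(\frac13\log n)}\Big)^{2/3}.$$

Suppose the theorem is false. Then each $L\in\mathcal L$ has a set $\mathcal E_L$ with finite harmonic sum outside which $\tilde k_n/K_L(n)\to1$ in $P_L$-probability.

We construct functions $L_i\in\mathcal L$ that are eventually constant, with final values $1,2,1,2,\dots$. Start with $L_1\equiv1$ and $y_0=0$. Given $L_i$, let

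$$C_{i,n}:=\{|\tilde k_n/K_{L_i}(n)-1|>1/10\}.$$

Choose an integer $N_i$ so large that $y_i:=\frac13\log N_i-i\ge y_{i-1}+i$, and that the set $I_i$ of integers in $[N_i,2N_i)\setminus\mathcal E_{L_i}$ satisfies

$$\sum_{n\in I_i}\frac1n\ge\frac12,\qquad P_{L_i}(C_{i,n})\le\exp(-2e^{3i}-2)\quad(n\in I_i).$$

Let $L_{i+1}$ equal $L_i$ on $[0,y_i]$, move linearly to the other final value on $[y_i,y_i+i]$, and stay constant afterwards. The pointwise limit $L$ belongs to $\mathcal L$.

The hazard rates $r=r_L$ and $r_i=r_{L_i}$ agree on $[0,y_i]$. Both are at least $1$, and they differ by at most $e^{-y}$. So for $n\in I_i$ the Kullback–Leibler divergence of the sample law under $P_L$ from that under $P_{L_i}$ is

$$n\int_0^\infty\Big(r\log\frac r{r_i}-r+r_i\Big)(y)\,P_L(\log X>y)\,dy\le2N_i\int_{y_i}^\infty e^{-3y}dy\le e^{3i}.$$

The inequality $P(C)\log(1/Q(C))\le\mathrm{KL}(P\|Q)+\log2$ now gives $P_L(C_{i,n})\le1/2$.

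On the other hand, for $n\in I_i$ the number $L(\frac13\log n)$ is the final value of $L_{i+1}$. Since $c_{L_i}\to c_L$, we get $K_L(n)/K_{L_i}(n)=2^{\pm2/3}(1+o(1))$. Hence

$$P_L(|\tilde k_n/K_L(n)-1|>1/4)\ge1/2$$

for all $n\in I_i$ and all large $i$. So $\mathcal E_L$ contains all but finitely many of the disjoint sets $I_i$. Its harmonic sum is therefore infinite, a contradiction. $\square$

## A The conditions on the bias

**Condition (3.4).** Let $B(t)\sim ct^\rho\exp\phi(\log t)$, where $c\ne0$, $\phi\in C^2$ and $\phi'\to0$. Up to $o(1)$, the logarithm of the ratio in (3.4) is a second difference of $\phi$ with step at most $\log\log t$. So (3.4) holds if $\phi''(y)=o((\log y)^{-2})$. This covers the examples after Theorem 3.1. It also covers every eventually monotone $\phi''$, because such a function is integrable at infinity and hence $o(1/y)$.

**Condition (4.3) for $\gamma\ge0$.** By Theorem 2.3.3 of de Haan and Ferreira (2006), (4.1) implies

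$$\{\log q(tx)-\log q(t)\}/A(t)\to D_{\rho_0}(x).$$

Since $\rho_0<0$, their Theorem B.2.2 shows that $\log q$ has a finite limit and that $\{\log q(t)-\log q(\infty)\}/A(t)\to1/\rho_0$. Thus $\gamma=0$ cannot occur in Setting M, although it can in Setting P. For $\gamma>0$ we get $q(t)-\gamma\sim\gamma A(t)/\rho_0$ and

$$\frac{B(t)}{A(t)}\to\frac{\gamma(1-\rho_0)+\rho_0}{\rho_0(1-\rho_0)^2}.$$

So (4.3) holds exactly when $\gamma\ne-\rho_0/(1-\rho_0)$, and then $\rho=\rho_0$.

**Condition (4.3) for $\gamma<0$.** Here $q\in RV_\gamma$, and both coefficients in (4.2) are positive. If $\gamma\ne\rho_0$, one term dominates. Then (4.3) holds and $\rho=\gamma\vee\rho_0$.

If $\gamma=\rho_0$, then $B(tx)-x^\gamma B(t)=o(q(t)+|A(t)|)$ locally uniformly in $x$. Under (4.3) it follows that $B(tx)/B(t)\to x^\gamma$ locally uniformly. So $B$ is eventually of one sign and $\rho=\gamma$. The ratio $q/A$ need not converge.

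For example, the generalized Pareto law $U=D_\gamma$ with $\gamma<0$ has $\rho_0=\gamma$, $q(t)=-\gamma t^\gamma/(1-t^\gamma)$ and $A=-q$. For $\gamma\ne-1$,

$$B(t)\sim\frac{\gamma^2(1+\gamma)}{(1-\gamma)(1-3\gamma)}\,t^\gamma,$$

so for independent data Theorems 4.1 and 4.2 apply with $\mathcal E$ empty. The case $\gamma=-1/4$ appears in the simulations of Draisma et al. (1999) but lies outside their theorems for the moment estimator.

## References

[1] L.R. Belzile and A.C. Davison. Choosing the threshold in extreme value analysis. arXiv:2606.28540, 2026.

[2] P. Bertail, D.N. Politis and J.P. Romano. On subsampling estimators with unknown rate of convergence. *J. Amer. Statist. Assoc.*, 94:569–579, 1999.

[3] P.J. Bickel and A. Sakov. On the choice of $m$ in the $m$ out of $n$ bootstrap and confidence bounds for extrema. *Statist. Sinica*, 18:967–985, 2008.

[4] N.H. Bingham, C.M. Goldie and J.L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

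[5] S. Boucheron and M. Thomas. Tail index estimation, concentration and adaptivity. *Electron. J. Statist.*, 9:2751–2792, 2015.

[6] A. Carpentier and A.K.H. Kim. Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica*, 25:1133–1144, 2015.

[7] J. Danielsson, L. de Haan, L. Peng and C.G. de Vries. Using a bootstrap method to choose the sample fraction in tail index estimation. *J. Multivariate Anal.*, 76:226–248, 2001.

[8] L. de Haan and A. Ferreira. *Extreme Value Theory: An Introduction*. Springer, 2006.

[9] A.L.M. Dekkers and L. de Haan. Optimal choice of sample fraction in extreme-value estimation. *J. Multivariate Anal.*, 47:173–195, 1993.

[10] A.L.M. Dekkers, J.H.J. Einmahl and L. de Haan. A moment estimator for the index of an extreme-value distribution. *Ann. Statist.*, 17:1833–1855, 1989.

[11] G. Draisma, L. de Haan, L. Peng and T.T. Pereira. A bootstrap-based method to achieve optimality in estimating the extreme-value index. *Extremes*, 2:367–404, 1999. Statement numbers refer to Econometric Institute Report EI 2000-18/A.

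[12] H. Drees. Weighted approximations of tail processes for β-mixing random variables. *Ann. Appl. Probab.*, 10:1274–1301, 2000.

[13] H. Drees and E. Kaufmann. Selecting the optimal sample fraction in univariate extreme value estimation. *Stoch. Proc. Appl.*, 75:149–172, 1998.

[14] M.I. Gomes and O. Oliveira. The bootstrap methodology in statistics of extremes: choice of the optimal sample fraction. *Extremes*, 4:331–358, 2001.

[15] P. Hall. Using the bootstrap to estimate mean squared error and select smoothing parameter in nonparametric problems. *J. Multivariate Anal.*, 32:177–203, 1990.

[16] P. Hall, J.L. Horowitz and B.-Y. Jing. On blocking rules for the bootstrap with dependent data. *Biometrika*, 82:561–574, 1995.

[17] J. Lederer, A. Sabourin and M. Taheri. Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371, 2025.

[18] S. Orey. A central limit theorem for $m$-dependent random variables. *Duke Math. J.*, 25:543–546, 1958.

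[19] D.N. Politis and J.P. Romano. Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.*, 22:2031–2050, 1994.

[20] E. Rio. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

[21] H. Rootzén. Weak convergence of the tail empirical process for dependent sequences. *Stoch. Proc. Appl.*, 119:468–490, 2009.

[22] L.F. Schneider, A. Krajina and T. Krivobokova. Threshold selection in univariate extreme value analysis. *Extremes*, 24:881–913, 2021.
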